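# On the Connection Between Deterministic Prediction, Counterfactual Fairness and Individual Fairness under Group-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian causal model where the sensitive attribute only shifts the features, one deterministic representation is known to satisfy counterfactual fairness, statistical parity and individual fairness. When groups are measured with different precision, the known remedy is to randomize. We determine when this randomization can be removed.

For two groups, the answer depends on one integer: the smaller of the numbers of positive and negative eigenvalues of the difference of the noise covariances. Suppose this difference is nonsingular. If the integer is zero, every deterministic counterfactually fair predictor is constant. If it is one, deterministic predictors approach the optimal randomized risk, but the Lipschitz ones are exactly the functions of a single linear score that is equally noisy in both groups. If it is at least two, deterministic Lipschitz predictors satisfy all three notions exactly and approach the optimal randomized risk. Both positive results extend to any finite number of groups.

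## 1 Introduction

Decisions in admission, hiring and lending rely on noisy measurements of a latent quality, and are expected to meet several fairness requirements. These include 1) *statistical parity* (SP), under which the prediction is independent of the group; 2) *individual fairness* (IF), under which it is Lipschitz in the features (Dwork et al., 2012); and 3) *counterfactual fairness* (CF), under which an intervention on the group leaves its distribution unchanged (Kusner et al., 2017).

The relations among these notions have been debated (Rosenblatt & Witter, 2023; Silva, 2024). Our starting point is the paper [S], which studies two versions of the representation of Zuo et al. (2023): a posterior sample $H$ and a posterior expectation $r$. It points out that $r$ has the advantage of being deterministic. It proves that $r$ gives SP and IF in a Gaussian causal model whose groups share the same loadings and noise.

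That conclusion fails once the groups are measured with different precision. Fairness given the latent variable can then be restored by adding noise (Ritov et al., 2017), but identical applicants may receive different outcomes. The classical way to remove randomization (Dvoretzky et al., 1951) handles finitely many constraints, whereas here there is one for each latent value. The optimal deterministic predictor of Zhou et al. (2024) requires the latent variable to be recoverable from the features.

We settle the question for two groups. Let $\Sigma_0,\Sigma_1$ be the noise covariances, and let $\Sigma_0-\Sigma_1$ have $p$ positive and $q$ negative eigenvalues. When the difference is nonsingular, the answer is as follows.

| $\min(p,q)$ | Deterministic, CF and SP | Deterministic, CF, SP and IF |
|---|---|---|
| $0$ | constants only | constants only |
| $1$ | no loss of accuracy | only functions of one score $v^{\mathrm T}S$ with $v^{\mathrm T}\Sigma_0v=v^{\mathrm T}\Sigma_1v$ |
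| $\ge 2$ | no loss of accuracy | no loss of accuracy |

Here $S$ is the noisy measurement. "No loss" means that fairness is exact and the risk is arbitrarily close to the optimum over randomized CF predictors. In the middle row, any two of determinism, CF and IF can be combined with high accuracy in a model where all three together destroy almost all of it.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs and related work.

## 2 Preliminaries

### 2.1 Gaussian causal model with group-dependent noise

**Definition 1.** The sensitive attribute $A$ takes finitely many values (at least two), each with positive probability. The latent variable $U\in\mathbb R^d$ is independent of $A$, and

$$U\sim N(\mu_u,\Sigma_u),\qquad X\mid U,A=a\ \sim\ N(W_aU+b_a,\Omega_a),$$

where $\Sigma_u,\Omega_a$ are positive definite and $W_a$ has rank $d$.

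In [S], $W_a$ and $\Omega_a$ do not depend on $a$. Put $\Sigma_a=(W_a^{\mathrm T}\Omega_a^{-1}W_a)^{-1}$ and $S=\Sigma_AW_A^{\mathrm T}\Omega_A^{-1}(X-b_A)$. Then

$$S\mid U=u,A=a\ \sim\ N(u,\Sigma_a),\qquad \mathbb E[U\mid X,A=a]=\mu_u+\Sigma_u(\Sigma_u+\Sigma_a)^{-1}(S-\mu_u). \tag{1}$$

The representation $r$ of [S] is a function of the posterior and contains the posterior mean. Within a group, $r$, the posterior and $S$ therefore determine one another. The posterior mean has covariance $\Sigma_u(\Sigma_u+\Sigma_a)^{-1}\Sigma_u$ in group $a$, so $r$ violates SP unless all $\Sigma_a$ agree.

### 2.2 Definition of counterfactual fairness, statistical parity and individual fairness

A *predictor* draws $\hat Y\in\mathbb R^m$ from a Markov kernel $\kappa_A(S,\cdot)$. It is *deterministic* if $\hat Y=g_A(S)$, that is, if it is a function of $(r,A)$. When $W_a$ is square, this covers all functions of $(X,A)$. Otherwise the rest of $X$ is noise independent of $(S,U)$ within each group, and we count its use as randomization.

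SP means $\hat Y\perp A$. IF means that each $g_a$ is Lipschitz or, for a randomized predictor, that each $s\mapsto\kappa_a(s,\cdot)$ is Lipschitz in total variation. The IF predictors that we construct are bounded, so they are also jointly Lipschitz in $(x,a)$.

CF requires, for all $x,a,\check a$ and Borel sets $B$,

$$\Pr\{\hat Y_{A\leftarrow a}\in B\mid X=x,A=a\}=\Pr\{\hat Y_{A\leftarrow\check a}\in B\mid X=x,A=a\}. \tag{2}$$

The structural equation for $X$ is non-deterministic. On each side of (2), we draw $U$ from its posterior, generate features under the intervention, and run the predictor on those features.

One could instead fix a coupling of the noises across groups and require the counterfactual predictions to agree almost surely. That requirement implies (2), so our impossibility results hold for it too. Our constructions are for (2).

### 2.3 Problem formulation

Let $Y$ be any target, jointly distributed with $(S,A)$ and independent of the predictor's internal randomness. The risk is $\mathbb E\,\ell(\hat Y,Y)$. The loss is either bounded and continuous in $\hat Y$, or the squared loss with $\mathbb E\|Y\|^2<\infty$.

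**Definition 2.** A class of CF predictors is *lossless* if, for every such target and loss, its infimal risk equals the infimal risk of all CF predictors.

**Proposition 1.** CF holds if and only if $\hat Y\perp A\mid U$. In particular, CF implies SP. The randomized predictors satisfying CF and IF form a lossless class.

Two questions remain:

1. When are the deterministic CF predictors lossless?
2. When are the deterministic predictors satisfying both CF and IF lossless?

## 3 Theoretical Result

### 3.1 Connection between CF and determinism

Say that group $a$ is *noisiest in direction* $\xi$ if $\xi^{\mathrm T}\Sigma_a\xi>\xi^{\mathrm T}\Sigma_b\xi$ for every $b\ne a$. Such a direction exists exactly when the following number is positive:

$$m_a=\max_{\|\xi\|=1}\ \min_{b\ne a}\ \xi^{\mathrm T}(\Sigma_a-\Sigma_b)\xi .$$

**Theorem 1.** If $m_a>0$ for every $a$, the deterministic CF predictors are lossless. If $m_a<0$ for some $a$, every deterministic CF predictor is almost surely constant.

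Adding $tI$ to $\Sigma_a$ adds $t$ to $m_a$, so the two cases cover almost every tuple of covariances. The construction preserves a finite set of output values, and hence also applies to classifiers.

Gaussian convolution is injective. A deterministic predictor therefore never reproduces the conditional law given $U$ of a properly randomized one. The proof changes this law slightly, and in exactly the same way for every group.

### 3.2 Connection between CF and IF

**Theorem 2.** Suppose every group is noisiest in all nonzero directions of some two-dimensional subspace. Then the deterministic predictors satisfying CF, SP and IF are lossless.

One direction is not enough. For two groups, choose linear coordinates $s=(s^+,s^-,s^0)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^{d-p-q}$ in which

$$\Sigma_0-\Sigma_1=\operatorname{diag}(I_p,-I_q,0). \tag{3}$$

**Theorem 3.** Let $p=1$ and $q\ge1$. A deterministic IF predictor satisfies CF if and only if $g_0=g_1$ and, for each $s^0$, there is a unit vector $e\in\mathbb R^q$ such that $g_0(\cdot,\cdot,s^0)$ is a function of $s^+-e\cdot s^-$.

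No monotonicity or further smoothness of the predictor is assumed.

### 3.3 The complete answer for two groups

**Theorem 4.** Consider two groups with $\Sigma_0\ne\Sigma_1$.

1. If $\min(p,q)=0$, a deterministic predictor satisfies CF exactly when $g_0$ and $g_1$ agree almost everywhere with one function of $s^0$. This class is not lossless.
2. If $\min(p,q)=1$, the deterministic CF predictors are lossless. Those that also satisfy IF are described by Theorem 3, after exchanging the groups if necessary, and are not lossless.
3. If $\min(p,q)\ge2$, the deterministic predictors satisfying CF, SP and IF are lossless.

The loss in the second case can be almost total.

**Example 1.** Let $U\sim N(0,I_2)$, $Y=U_1$, $\Sigma_0=\operatorname{diag}(2\varepsilon,1)$ and $\Sigma_1=\operatorname{diag}(\varepsilon,1+\varepsilon^3)$. Output $S_1$, adding Gaussian noise of variance $\varepsilon$ in group 1. This satisfies CF and has mean squared error $2\varepsilon$.

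Error below $3\varepsilon$ is therefore attainable with CF and IF (Proposition 1), and with CF and determinism (Theorem 1). The predictor $S_1$ attains it with determinism and IF. With all three, Theorem 3 forces a function of $\varepsilon S_1+S_2$ or of $\varepsilon S_1-S_2$. The error is then at least $1-\varepsilon^2$, while a constant has error $1$.

Now append two independent standard latent coordinates, with noise variances $(1+\varepsilon^3,1)$ in group 0 and $(1,1+\varepsilon^3)$ in group 1. Every linear CF score $v^{\mathrm T}S$ has $|v_1|\le\varepsilon\|v\|$, so it still gives error at least $1-\varepsilon^2$. But now $p=q=2$. By Theorem 2, a deterministic predictor satisfying CF, SP and IF has error below $3\varepsilon$.

## 4 Conclusion

With group-dependent Gaussian noise, the compatibility of determinism, CF, SP and IF depends on how many directions each group is noisiest in. One direction per group removes the need for randomization. A plane per group does so while keeping individual fairness. For two groups with different noise, both conditions are also necessary.

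**Limitation and Social Impact**

The results concern exact fairness in a known model, with the group available at prediction time. The constructed predictors oscillate rapidly, and we give no useful bound on their Lipschitz constants. They show what the definitions permit and are not proposed for deployment. For three or more groups, Theorem 2 gives only a sufficient condition. When $\min(p,q)=1$, we leave open what continuous non-Lipschitz predictors can achieve.

# A Proofs

Lemmas 1–4 are stated and proved in Appendix B. Let $P_a$ be convolution with $N(0,\Sigma_a)$. Call a tuple $(f_a)$ of bounded measurable functions *balanced* if $P_af_a$ does not depend on $a$. Equivalently, as distributions,

$$e^{-\xi^{\mathrm T}\Sigma_a\xi/2}\hat f_a=e^{-\xi^{\mathrm T}\Sigma_b\xi/2}\hat f_b\quad\text{for all }a,b. \tag{4}$$

The *spectrum* of $f$ is the support of $\hat f$. Weak* convergence refers to $L^\infty(\mathbb R^d)$, and $\mathbb T=\mathbb R/\mathbb Z$.

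## A.1 Proposition 1

*Proof.* The difference of the two sides of (2) is the posterior mean of $P_a\kappa_a(\cdot,B)-P_{\check a}\kappa_{\check a}(\cdot,B)$. The posterior is Gaussian with fixed covariance, and by (1) its mean ranges over $\mathbb R^d$. By injectivity of Gaussian convolution, CF holds exactly when $(\kappa_a(\cdot,B))_a$ is balanced for every $B$. This says $\hat Y\perp A\mid U$. Together with $A\perp U$, it gives SP.

Take a CF predictor of finite risk. Rounding it to finitely many values $y_1,\dots,y_J$ preserves CF and, by dominated convergence, changes the risk arbitrarily little. The rounded predictor is a balanced tuple of functions $k_a=(k_{a,1},\dots,k_{a,J})$ with values in the probability simplex. Its risk is $\sum_{a,j}\int k_{a,j}\psi_{a,j}$ for fixed $\psi_{a,j}\in L^1$, and is therefore weak* continuous.

By Lemma 1, at arbitrarily small further cost, all $k_{a,j}$ are strictly positive trigonometric polynomials with a common period. We call this a *periodic predictor*. It is Lipschitz in total variation. ∎

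To prove losslessness, it now suffices to approximate a given periodic predictor. We rescale so that its period is 1. Let $T_{ba}$ multiply the Fourier coefficient at $\xi\in\mathbb Z^d$ by $\exp(2\pi^2\xi^{\mathrm T}(\Sigma_b-\Sigma_a)\xi)$. Then $P_bT_{ba}=P_a$.

## A.2 Theorem 1

*Proof.* Suppose all $m_a>0$. Being noisiest is an open, scale-invariant condition, so each group $a$ is noisiest in some direction $\xi_a\in\mathbb Z^d$.

Given a periodic predictor $(f_b)$ and a pair $(a,j)$, let $\mathbf e_j$ be the $j$-th vertex of the simplex and put

$$h(s)=\tfrac12 f_{a,j}(s)\,(\mathbf e_j-f_a(s))\cos(2\pi N\xi_a\cdot s).$$

Replace each $f_b$ by $f_b+T_{ba}h$. The new tuple is balanced and its coordinates sum to 1. The coordinates of $f_a+h$ are positive by inspection. For $b\ne a$, we have $T_{ba}h\to0$ uniformly as $N\to\infty$, because the frequencies of $h$ stay within a bounded distance of $\pm N\xi_a$. For large integers $N$, we thus get another periodic predictor, and

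$$\|h_j\|_{L^2(\mathbb T^d)}^2=\tfrac18\|f_{a,j}(1-f_{a,j})\|_{L^2(\mathbb T^d)}^2. \tag{5}$$

Start from $(k_b)$ and repeat this step, visiting each pair $(a,j)$ infinitely often. Each time, make the new frequencies larger than all earlier ones and than a fixed $N_0$. In each group, the increments are orthogonal and the partial sums are bounded. They therefore converge in $L^2$, and the limit is balanced.

The increments tend to zero, so (5) shows that every coordinate of the limit is $\{0,1\}$-valued almost everywhere. The limit is thus a deterministic CF predictor. Its Fourier coefficients up to $N_0$ are those of $(k_b)$, so it tends weak* to $(k_b)$ as $N_0\to\infty$.

Now suppose $m_a<0$. By compactness of the sphere, there is a smooth partition of unity $(\chi_b)_{b\ne a}$, homogeneous of degree zero outside the unit ball, with $\xi^{\mathrm T}(\Sigma_b-\Sigma_a)\xi\ge c\|\xi\|^2$ on $\operatorname{supp}\chi_b$ outside that ball. For a balanced tuple, (4) gives

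$$\hat f_a=\sum_{b\ne a}\chi_b\,e^{-\xi^{\mathrm T}(\Sigma_b-\Sigma_a)\xi/2}\hat f_b .$$

The multipliers are Schwartz functions, so $f_a$ has a continuous version. If $f_a=\mathbf 1\{g_a\in B\}$, it is therefore constant. Hence $g_a$ is almost everywhere constant, and CF forces the same constant in every group. ∎

## A.3 Theorem 2

*Proof.* Fix a periodic predictor $(k_a)$ and $\gamma\in(0,1)$. We first build a circle-valued predictor, one level set at a time. We write $u$ for the argument of functions on $\mathbb T^d$ and use the notation of Appendix B.2.

**Step 1: the target.** Let $O_j=[(j-1)/J,(j-\frac12)/J)$. For $t\in[0,1]$, put

$$G_{a,t}(u)=\int_0^t\Big[\gamma+2J(1-\gamma)\sum_jk_{a,j}(u)\mathbf 1_{O_j}(t')\Big]dt' .$$

Each tuple $(G_{a,t})_a$ is balanced. Also $G_{a,0}=0$, $G_{a,1}=1$ and $\partial_tG_{a,t}\ge\gamma$, and $t\mapsto G_{a,t}$ is Lipschitz in $\|\cdot\|_{(2)}$. Apply Lemma 3 with $M=1+\max_{a,t}\|G_{a,t}-t\|_{(2)}$. We will take $B$ large, and then an integer $N$ large compared with $B$.

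**Step 2: level sets with controlled spectrum.** For real $K$ with $\|K\|_{(2)}\le M$, define on $\mathbb T^d\times\mathbb T^2$

$$F_{t,K}(u,\theta,\sigma)=\lceil V(\sigma)+t+w[K](u,\sigma)-\theta\rceil-\lceil V(\sigma)-\theta\rceil .$$

For a trigonometric polynomial $P$, we have $\int_{\mathbb T}F_{t,K}P\,d\theta=\int_0^{t+w[K]}P(V(\sigma)+z,\sigma)\,dz$. Split this integral at $t$. The first part does not depend on $u$, and (12) applies to the second with $P(\cdot+t,\cdot)$ in place of $P$. It follows that the mean of $F_{t,K}$ over $(\theta,\sigma)$ is $t+K(u)$, and that

$$\hat F_{t,K}(\eta,\nu)=0\quad\text{if }\nu\ne0\text{ and }|\eta|\ge B|\nu|. \tag{6}$$

Moreover $F_{0,0}=0$ and $F_{1,0}=1$, and (11) gives

$$|\hat F_{t,K}(\eta,\nu)-\hat F_{t',K'}(\eta,\nu)|\le\|F_{t,K}-F_{t',K'}\|_{L^1}\le|t-t'|+C\|K-K'\|_{(2)}. \tag{7}$$

By hypothesis and openness, there are integer $2\times d$ matrices $L_a$ such that $L_a(\Sigma_a-\Sigma_b)L_a^{\mathrm T}$ is positive definite for all $b\ne a$. Define $\phi_{a,t,K}$ by

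$$F_{t,K}(u,NL_au)=t+K(u)+\phi_{a,t,K}(u).$$

Its Fourier series is

$$\sum_{\nu\ne0}\ \sum_{|\eta|<B|\nu|}\hat F_{t,K}(\eta,\nu)\,e^{2\pi i(\eta+NL_a^{\mathrm T}\nu)\cdot u}. \tag{8}$$

To justify the substitution, put $(\theta,\sigma)=NL_au$ and move $u$ in a direction $n$ with $L_an=(1,0)$. Then $\sigma$ is constant, and both arguments of the ceilings are strictly monotone for large $N$. So for almost every $u$, the point $NL_au$ is a continuity point of $F_{t,K}(u,\cdot,\cdot)$. The Fejér means in $(\theta,\sigma)$ converge boundedly at these points, and (6) gives (8).

For large $N$, each frequency $\xi=\eta+NL_a^{\mathrm T}\nu$ in (8) satisfies $cN|\nu|\le|\xi|\le CN|\nu|$ and $\xi^{\mathrm T}(\Sigma_a-\Sigma_b)\xi\ge cN^2|\nu|^2$ for $b\ne a$. By (7), for $b\neq a$,

$$\|T_{ba}(\phi_{a,t,K}-\phi_{a,t',K'})\|_{(2)}\le\delta_N\big(|t-t'|+\|K-K'\|_{(2)}\big),$$

where $\delta_N=C\sum_{\nu\ne0}(B|\nu|)^de^{CN|\nu|-cN^2|\nu|^2}\to0$.

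**Step 3: exact balance.** For each $t$, consider the system

$$K_b=G_{b,t}-t+\sum_{a\ne b}T_{ba}\phi_{a,t,K_a}\quad\text{for all }b.$$

For large $N$, its right side is a contraction of the product of the real balls of radius $M$ into itself. Let $K_b(t)$ be the fixed point. By uniqueness, $K_b(0)=K_b(1)=0$. Comparing the equations at $t$ and $t'$ shows that $t\mapsto t+K_b(t)-G_{b,t}$ has Lipschitz constant $O(\delta_N)$ in $\|\cdot\|_{(2)}$.

Put $f_{b,t}(u)=F_{t,K_b(t)}(u,NL_bu)$. Then

$$P_bf_{b,t}=P_bG_{b,t}+\sum_aP_a\phi_{a,t,K_a(t)},$$

which does not depend on $b$. So $(f_{b,t})_b$ is balanced for every $t$.

**Step 4: assembling the level sets.** Let $\Theta_a(t;u,\sigma)=t+w[K_a(t)](u,\sigma)$. It is Lipschitz in all variables, equals $0$ at $t=0$, and equals $1$ at $t=1$. By (11), its difference quotients in $t$ are at least

$$1-(1+\gamma)(1-\gamma)-O(\epsilon_B+\delta_N)\ge\gamma^2/2 .$$

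Extend it by $\Theta_a(t+1)=\Theta_a(t)+1$. Its inverse in $t$ is then jointly Lipschitz. Hence

$$h_a(u)=\Theta_a^{-1}(\theta-V(\sigma);u,\sigma),\qquad(\theta,\sigma)=NL_au,$$

is Lipschitz on $\mathbb R^d$. By the definition of $F$, we have $\mathbf 1\{h_a\bmod1<t\}=f_{a,t}$. By Step 3, the law of $h_a(S)\bmod1$ given $U=u,A=a$ does not depend on $a$.

Let $\zeta$ be a 1-periodic Lipschitz map into the convex hull of the $y_j$, equal to $y_j$ on $O_j$. Then $g_a=\zeta\circ h_a$ is deterministic, bounded, Lipschitz and CF.

As $N\to\infty$, we have $f_{a,t}\to G_{a,t}$ weak*, because (8) has no frequency below $cN$. So $\mathbf 1\{h_a\bmod1\in O_j\}$ tends weak* to $(1-\gamma)k_{a,j}+\gamma/(2J)$, and the indicator of the remaining event tends to $\gamma/2$. The risk is eventually within $O(\gamma)$ of that of $(k_a)$. Let $\gamma\to0$. ∎

## A.4 Theorem 3

*Proof.* Write $(x,y)$ for $(s^+,s^-)$ and $(\xi,\eta)$ for the dual variables. Cancel the common factor in (4) using (3). For continuous $g_a$, CF is then equivalent to the following holding for each fixed $s^0$:

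$$g_0(x+Z,y)\ \overset{d}{=}\ g_1(x,y+Z')\quad\text{for all }(x,y). \tag{9}$$

Here $Z$ and $Z'$ are standard Gaussians in $\mathbb R$ and $\mathbb R^q$. A common function of $x-e\cdot y$ with $|e|=1$ satisfies (9).

For the converse, fix $s^0$ and first let the output be scalar. If $g_1$ is constant, then $g_0$ is the same constant. So assume it is not.

**Step 1: the boundaries are analytic.** The one-dimensional area formula gives

$$\int\!\!\int\sum_{x:\,g_a(x,y)=t}(1+|x|+|y|)^{-q-2}\,dy\,dt=\int|\partial_xg_a|\,(1+|x|+|y|)^{-q-2}\,dx\,dy<\infty .$$

Call $t$ *good* if the inner integral is finite for both groups. Almost every $t$ is good.

For good $t$, put $f=\mathbf 1\{g_0>t\}$ and $k=\mathbf 1\{g_1>t\}$. By (9), $e^{-\xi^2/2}\hat f=e^{-|\eta|^2/2}\hat k$. Lemma 4(b) places the spectrum of $f$, and hence of $k$, in $\{|\eta|\le|\xi|\}$. So Lemma 4 also applies to $k$, with the zero function as its partner in (H1).

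Let $F_t$ and $D_t$ be the resulting entire function and real zero set. Call a point of $D_t$ *simple* if $\partial_xF_t\ne0$ there. By Hurwitz's theorem, every point of $D_t$ is a limit of simple points that are jumps of $k(\cdot,y)$. Thus simple points are dense in $D_t$, and $g_1=t$ on $D_t$.

**Step 2: the boundaries contain whole lines.** Near a simple point, the zero set of $F_t$ is an analytic graph $x=\gamma(y)$ with $|\operatorname{Im}\gamma|\le|\operatorname{Im}y|$. Hence $|\nabla\gamma|\le1$ for real $y$.

Suppose the inequality is strict at a point $o$ of this graph. As $\varepsilon\to0$, $k(o+\varepsilon\,\cdot)$ tends to the indicator of a half-space. The spectrum of that indicator is its normal line, which meets $\{|\xi|>|\eta|\}$. So some $\psi$ with $\hat\psi\in C_c^\infty(\{|\xi|>|\eta|\})$ has nonzero integral over the half-space. However,

$$\int k(o+\varepsilon s)\psi(s)\,ds=\int f(o+\varepsilon s)\psi_\varepsilon(s)\,ds,\qquad\hat\psi_\varepsilon=e^{(|\eta|^2-\xi^2)/(2\varepsilon^2)}\hat\psi,$$

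and $\psi_\varepsilon\to0$ in the Schwartz space. This is a contradiction.

Therefore $|\nabla\gamma|\equiv1$. Differentiating gives $\nabla^2\gamma\,\nabla\gamma=0$, so the gradient lines of $\gamma$ are straight. Let $e$ be the value of $\nabla\gamma$ at a simple point $o$. Then $F_t$ vanishes on a segment of the line $o+\mathbb R(1,e)$. Being entire, it vanishes on the whole line, and so $g_1=t$ there.

**Step 3: a zero count.** Write $o_1\prec o_2$ if $o_2-o_1\in\{x>|y|\}$. We claim that if $o_-\prec o_+$ and the segment $[o_-,o_+]$ misses $D_t$, then so does the open set $\{o:o_-\prec o\prec o_+\}$.

Let $L_\pm$ be branches of $\log F_t$ on the convex tubes $\mathcal T_\pm$ of Lemma 4. They extend continuously to real points outside $D_t$. Put $n=(L_--L_+)/(2\pi i)$ at those points.

For two such points $o_1\prec o_2$, the function $\zeta\mapsto F_t(o_1+\zeta(o_2-o_1))$ has only real zeros. By the argument principle on the disc with diameter $[0,1]$, it has $n(o_2)-n(o_1)$ zeros in $[0,1]$.

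By assumption, $n(o_+)=n(o_-)$. If $o_-\prec o\prec o_+$ and $o\notin D_t$, the two nonnegative counts $n(o)-n(o_-)$ and $n(o_+)-n(o)$ thus both vanish. So $[o_-,o]$ misses $D_t$. These segments cover the open set, since the zeros on each line are isolated. This proves the claim.

**Step 4: from lines to hyperplanes.** With $o,e,t$ as in Step 2, we show that $g_1=t$ at every point $o'=o+(e\cdot b,b)$, $b\in\mathbb R^q$.

Otherwise, choose a good $t'$ strictly between $t$ and $g_1(o')$. Since $g_1$ is Lipschitz, $D_{t'}$ misses a closed $\varepsilon$-neighborhood of the line $o+\mathbb R(1,e)$. It therefore misses the segment joining $o_\pm=o\pm(T+\varepsilon,Te)$.

Since $|Te\pm b|=T\pm e\cdot b+O(1/T)$, both $o$ and $o'$ lie in the convex set $\{o_-\prec\cdot\prec o_+\}$ for large $T$. By Step 3 and Lemma 4(a), $\mathbf 1\{g_1>t'\}$ is almost everywhere constant on that set. But it takes different values near $o$ and near $o'$, a contradiction.

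**Step 5: conclusion.** For good $t$ strictly between $\inf g_1$ and $\sup g_1$, the set $D_t$ is nonempty by Lemma 4(a). Hyperplanes on which $g_1$ takes different values are parallel. So one vector $e$ serves for all simple points of all these levels.

Each local graph then has $\nabla\gamma\equiv e$, and $F_t$ vanishes on the hyperplane containing it. By density, $D_t$ is a union of parallel hyperplanes. By Lemma 4(a), $\mathbf 1\{g_1>t\}$ is almost everywhere a function of $x-e\cdot y$. The good levels are dense and $g_1$ is continuous, so $g_1$ is a function of $x-e\cdot y$.

Now $g_1(x+Z,y)$ also has the law in (9). Injectivity of Gaussian convolution gives $g_0=g_1$.

For vector outputs, apply this to each coordinate and to each sum of two coordinates. Suppose two nonconstant coordinates had directions $e\ne e'$. On a set of positive measure, their sum would have gradient $\alpha(1,-e)+\beta(1,-e')$ with $\alpha\beta\ne0$. There $|\partial_x|^2-|\nabla_y|^2=2\alpha\beta(1-e\cdot e')\ne0$, contrary to the scalar case. ∎

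## A.5 Theorem 4

*Proof.* The losslessness claims follow from Theorems 1 and 2. In the remaining cases, label the groups so that $q=0$ in case 1 and $p=1$ in case 2.

If $q=0$, (4) says that $\mathbf 1\{g_1\in B\}$ is the standard Gaussian smoothing of $\mathbf 1\{g_0\in B\}$ in $s^+$. For almost every $s^0$, this smoothing is continuous and $\{0,1\}$-valued, hence constant. So both indicators equal one function of $s^0$. Taking a countable generating family of sets $B$ gives the stated form. The converse is immediate.

It remains to show a loss in both cases. By (1), we can choose an affine target $Y$ of $U$ with $\mathbb E[Y\mid S,A=0]=S_1^+$. Under CF, the law of $(U,\hat Y)$ is the same in both groups. So the squared risk equals

$$\operatorname{Var}(Y\mid S,A=0)+\mathbb E[(\hat Y-S_1^+)^2\mid A=0].$$

The second term vanishes for the CF predictor that outputs $S_1^+$ in group 0 and $S_1^++Z$ in group 1. In case 1, it is at least $\operatorname{Var}(S_1^+\mid S^0,A=0)>0$ for every deterministic CF predictor. In case 2, conditioning on $S^0$ and using Theorem 3 bounds it below by

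$$\min_{|e|=1}\operatorname{Var}(S^+\mid S^+-e\cdot S^-,S^0,A=0)>0$$

for every deterministic predictor satisfying CF and IF. ∎

# B Lemmas for the Proofs

## B.1 Periodic approximation

**Lemma 1.** Every balanced simplex-valued tuple is a weak* limit of balanced simplex-valued tuples whose coordinates are strictly positive trigonometric polynomials with a common period.

*Proof.* Convolve with an approximate identity of probability densities with compactly supported Fourier transforms. We may then assume that all spectra lie in a ball of radius $R$. Fix a group $0$. Choose real Schwartz functions $\tau_a$ with $\hat\tau_a=e^{\xi^{\mathrm T}(\Sigma_a-\Sigma_0)\xi/2}$ on the ball of radius $R+2$. Then $k_a=\tau_a*k_0$ and $\int\tau_a=1$.

We use Lewitan's periodization. The function $\varphi(s)=\prod_i(\sin\pi s_i/\pi s_i)^2$ has compact spectrum. It satisfies $\varphi(0)=1$, $\sum_n\varphi(s+n)=1$ and $\sum_n|\nabla\varphi(s+n)|\le C$. Put

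$$k_a^L(s)=\sum_{n\in\mathbb Z^d}\varphi(s/L+n)\,k_a(s+Ln).$$

For large $L$, this is a simplex-valued trigonometric polynomial of period $L$ with spectrum in the ball of radius $R+1$. It tends to $k_a$ pointwise. Comparing the sums term by term gives

$$\|\tau_a*k_0^L-k_a^L\|_\infty\le\frac CL\int|z|\,|\tau_a(z)|\,dz .$$

The tuple $(1-\delta)\tau_a*k_0^L+\delta(1/J,\dots,1/J)$ is balanced, and its coordinates sum to 1. They are strictly positive for large $L$. Let $L\to\infty$ and then $\delta\to0$. ∎

## B.2 A moving Lipschitz curve with prescribed moments

Here $|\cdot|$ on integer frequencies is the $\ell^1$ norm. Let $\mathcal P_R$ be the space of trigonometric polynomials on $\mathbb T^2$ with frequencies $|\nu|\le R$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum plus the Lipschitz constant.

Let $\mathsf C$ and $Q$ be the sets of numbers in $[0,1)$ whose decimal digits lie in $\{0,1\}$ and $\{0,\dots,7\}$ respectively. For $\sigma\in Q$, obtain $V(\sigma)$ by reducing each digit modulo 2. Two points of $Q$ that first differ at digit $n$ are at least $\frac29 10^{-n}$ apart. So $V$ is Lipschitz, and we extend it to $\mathbb T$ by linear interpolation.

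For $n\ge1$, put $Q_n=\{x+2y+4\cdot10^{-n}:x,y\in\mathsf C\}\subset Q$. The graph of $V$ over $Q_n$ is

$$E_n=\{(V(\sigma),\sigma):\sigma\in Q_n\}=\{(x,\ x+2y+4\cdot10^{-n}):x,y\in\mathsf C\}.$$

Thus one Lipschitz curve contains infinitely many affine copies of $\mathsf C\times\mathsf C$. Fix $0<\delta\le1/10$, and let $I_n$ be the closed $\delta10^{-n}$-neighborhood of $Q_n$. For $n<n'$, points of $Q_n$ and $Q_{n'}$ differ at digit $n$, so the sets $I_n$ are disjoint. Write $\|P\|_n=\max_{E_n}|P|$, and use the same symbol for the dual norm.

**Lemma 2.** There are $\alpha\in(0,1]$ and $C$, independent of $n$ and $R$, with the following properties.

(a) If $P\in\mathcal P_R$ and $z\in\mathbb C^2$ is at distance $r$ from $E_n$, then $|P(z)|\le e^{CR(r^\alpha+r)}\|P\|_n$.

(b) There is a linear map $\mathcal R_{n,R}$, commuting with conjugation, from functionals $\lambda$ on $\mathcal P_R$ to functions supported in $I_n$, such that

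$$\int P(V(\sigma),\sigma)\,\mathcal R_{n,R}\lambda(\sigma)\,d\sigma=\lambda(P),\qquad\|\mathcal R_{n,R}\lambda\|_{\rm Lip}\le C\,100^n(1+R)^{2/\alpha}\|\lambda\|_n. \tag{10}$$

*Proof.* (a) We may assume $R\ge1$. Let $p$ be a one-variable trigonometric polynomial of degree at most $R$ with $\max_{\mathsf C}|p|=1$. The set $\mathsf C$ has positive dimension, hence positive capacity. The Bernstein–Walsh inequality in the variable $e^{2\pi iz}$ gives $v:=R^{-1}\log^+|p|\le C(1+|\operatorname{Im}z|)$.

By the two-constants theorem, there is $\vartheta<1$ with this property: a subharmonic function that is at most 1 on $\{|z|<2\}$ and at most 0 on $\mathsf C$ is at most $\vartheta$ on $\{|z|<1\}$.

The set $\mathsf C$ is a union of copies $c+10^{-l}\mathsf C$. Let $v_l$ be the supremum of $v$ on the discs of radius $2\cdot10^{-l}$ about these points $c$. Each disc of level $l+1$ lies in the concentric half of a disc of level $l$. So $v_{l+1}\le\vartheta v_l$. This gives $v\le C(r^\alpha+r)$ at distance $r$ from $\mathsf C$. Apply this bound in each variable to $P(x,x+2y+4\cdot10^{-n})$.

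(b) Let $h=(1+R)^{-1/\alpha}$. By (a) and Cauchy's estimate, $|\nabla P|\le C\|P\|_n/h$ within distance $h$ of $E_n$. Take $r=c\delta10^{-n}h$ with $c$ small. Then $P(V(\sigma),\sigma)$ changes by at most $\|P\|_n/2$ when $\sigma$ moves at most $r$ from a point of $Q_n$. With $\chi=(1-\operatorname{dist}(\cdot,Q_n)/r)_+$, it follows that

$$\int|P(V(\sigma),\sigma)|^2\chi(\sigma)\,d\sigma\ge\tfrac r4\|P\|_n^2 .$$

By (a), $\|\cdot\|_n$ is a norm. So there is a unique $P_\lambda\in\mathcal P_R$ with $\lambda(P)=\int(PP_\lambda)(V(\sigma),\sigma)\chi(\sigma)\,d\sigma$ for all $P$. Taking $P=\overline{P_\lambda}$ gives $\|P_\lambda\|_n\le4\|\lambda\|_n/r$. Set $\mathcal R_{n,R}\lambda=\chi\,P_\lambda(V(\cdot),\cdot)$. Its Lipschitz norm is at most $C\|\lambda\|_n/r^2$. ∎

For a function $w(u,\sigma)$ on $\mathbb T^d\times\mathbb T$, take Fourier coefficients in $u$ and put

$$\|w\|_{(\rho)}=\sum_{\eta\in\mathbb Z^d}e^{\rho|\eta|}\|\hat w(\eta,\cdot)\|_{\rm Lip}.$$

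These are Banach algebra norms, and $\|w\|_{(1)}$ controls the Lipschitz norm in $(u,\sigma)$. We also use them for functions of $u$ alone. Let $\Lambda_{w,\eta}(P)$ be the $\eta$-th Fourier coefficient of

$$u\mapsto\int_{\mathbb T}\int_0^{w(u,\sigma)}P(V(\sigma)+z,\sigma)\,dz\,d\sigma .$$

**Lemma 3.** Fix $\gamma\in(0,1)$ and $M\ge1$. There is a Lipschitz function $\chi_0:\mathbb T\to[0,1+\gamma]$ such that, for each large $B$, there is a map $K\mapsto w[K]$ with the following properties. It sends real functions $K(u)$ with $\|K\|_{(2)}\le M$ to real functions of $(u,\sigma)$, it satisfies $w[0]=0$, and

$$\|w[K]-w[K']-\chi_0(K-K')\|_{(1)}\le\epsilon_B\|K-K'\|_{(2)},\qquad\lim_{B\to\infty}\epsilon_B=0, \tag{11}$$

$$\Lambda_{w[K],\eta}(P)=\hat K(\eta)\int_{\mathbb T^2}P\qquad\text{for all }\eta\text{ and }P\in\mathcal P_{|\eta|/B}. \tag{12}$$

*Proof.* The set $Q$ is compact and null. For small $\delta$, we can therefore choose $\chi_0$ with integral 1 and vanishing on every $I_n$. Put $w_0=\chi_0K$. We correct its error on $I_1$, then the nonlinear error of that correction on $I_2$, and so on. Constants below do not depend on $n$ or $B$.

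Taylor expansion gives $\Lambda_{w,\eta}=\sum_{j\ge1}\Lambda^j_{w,\eta}$, where

$$\Lambda^j_{w,\eta}(P)=\frac1{j!}\int\partial_\theta^{\,j-1}P(V(\sigma),\sigma)\,\widehat{w^j}(\eta,\sigma)\,d\sigma .$$

Regard these as functionals on $\mathcal P_R$ with $R=|\eta|/B$. Define

$$\hat w_1(\eta)=\mathcal R_{1,R}\Big(\hat K(\eta)\int_{\mathbb T^2}(\cdot)-\Lambda_{w_0,\eta}\Big),\qquad\hat w_{n+1}(\eta)=-\mathcal R_{n+1,R}\sum_{j\ge2}\Lambda^j_{w_n,\eta}\quad(n\ge1).$$

These functions are real and vanish when $K=0$.

We use one estimate repeatedly. Let $w,w'$ be supported in $\{\sigma\in I\}$, with $(\rho)$-norms at most $\mu$. Suppose that $|P(V(\sigma)+z,\sigma)|\le e^{\beta R}\|P\|_{n+1}$ for all $R$, all $P\in\mathcal P_R$, all $\sigma\in I$ and all complex $|z|\le D$. Cauchy's estimate and $\|w^j-w'^j\|_{(\rho)}\le j\mu^{j-1}\|w-w'\|_{(\rho)}$ give

$$\sum_\eta e^{(\rho-\beta/B)|\eta|}\|\Lambda^j_{w,\eta}-\Lambda^j_{w',\eta}\|_{n+1}\le(\mu/D)^{j-1}\|w-w'\|_{(\rho)}. \tag{13}$$

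Let $\rho_n=1+10^{-\alpha n}$ and $\Delta_n=\rho_n-\rho_{n+1}$. Primes refer to $K'$. We claim that for $n\geq1$,

$$\|w_n-w_n'\|_{(\rho_n)}\le\epsilon_n\|K-K'\|_{(2)},\qquad\epsilon_n=10^{-5(n-1)}\epsilon_1, \tag{14}$$

where $\epsilon_1\to0$ as $B\to\infty$.

For $w_1$, the defining functional vanishes when $|\eta|<B$, since $\mathcal P_R$ then consists of constants and $\int\chi_0=1$. Apply (13) to $w_0$ with $I=\mathbb T$ and $D=2M\|\chi_0\|_{\rm Lip}$. Lemma 2(a) supplies a constant $\beta$, which also bounds the functional $\int_{\mathbb T^2}$. By (10), we can take

$$\epsilon_1=C\sup_{|\eta|\ge B}(1+|\eta|)^{2/\alpha}e^{-(\Delta_0-\beta/B)|\eta|}\longrightarrow0 .$$

Assume (14) for $n$. Taking $K'=0$ gives $\|w_n\|_{(\rho_n)}\le M\epsilon_n$. Apply (13) with $I=I_n$ and $D=10^{-n}$. The points involved lie within $C10^{-n}$ of $E_{n+1}$, so we may take $\beta=C10^{-\alpha n}$. For large $B$, uniformly in $n$, we have $\beta/B\le\Delta_n/2$ and $10^nM\epsilon_n\le\frac12$. Summing over $j\ge2$ and using (10), the Lipschitz constant of $K\mapsto w_{n+1}$ is at most

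$$C\,100^n\cdot\sup_\eta\big[(1+|\eta|)^{2/\alpha}e^{-\Delta_n|\eta|/2}\big]\cdot10^n\epsilon_n^2\ \le\ C\,10^{5n}\epsilon_n^2=C\,10^{10}\epsilon_1\epsilon_{n+1}.$$

This is at most $\epsilon_{n+1}$ for large $B$, which proves (14).

Set $w[K]=\sum_{n\ge0}w_n$. Then (11) holds. At each $\sigma$, at most one $w_n$ is nonzero, so $\Lambda_{w[K],\eta}=\sum_n\Lambda_{w_n,\eta}$. By (10), the partial sums telescope:

$$\sum_{n=0}^l\Lambda_{w_n,\eta}(P)=\hat K(\eta)\int_{\mathbb T^2}P+\sum_{j\ge2}\Lambda^j_{w_l,\eta}(P).$$

The last term tends to zero, since $w_l\to0$ uniformly. This proves (12). ∎

## B.3 Indicators whose Fourier transform is small outside a cone

We use the following continuation theorem.

**Theorem (Rothstein, 1950; Kazaryan, 1984).** Let $M$ be holomorphic on $\Delta\times\Omega$, where $\Delta\subset\mathbb C$ is a disc and $\Omega\subset\mathbb C^q$ is a polydisc. Suppose $M(\cdot,y)$ extends meromorphically to $\mathbb C$ for every $y$ in a non-pluripolar set $E\subset\Omega$. Then $M$ extends meromorphically to $\mathbb C\times\Omega$.

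This form also follows from Theorem 4.1 of Jarnicki & Pflug (2003), applied to a locally pluriregular subset of $E$, together with the equality of envelopes of holomorphy and meromorphy recalled there. Subsets of $\mathbb R^q$ of positive measure are non-pluripolar.

Put $\mathcal T_\pm=\{(z,y)\in\mathbb C\times\mathbb C^q:\pm\operatorname{Im}z>|\operatorname{Im}y|\}$, where $|\cdot|$ is now the Euclidean norm.

**Lemma 4.** Let $f:\mathbb R\times\mathbb R^q\to\{0,1\}$ be measurable, and assume the following.

(H1) For some bounded $k$, we have $e^{-\xi^2/2}\hat f=e^{-|\eta|^2/2}\hat k$ on $\{|\eta|>|\xi|\}$.

(H2) For almost every $y$, $f(\cdot,y)$ agrees almost everywhere with a step function whose jump set $Z_y$ is locally finite, and $\int\sum_{x\in Z_y}(1+|x|+|y|)^{-q-2}dy<\infty$.

Then:

(a) There is an entire function $F$ with no zeros in $\mathcal T_\pm$ such that, for almost every real $y$, the zeros of $F(\cdot,y)$ are simple and form $Z_y$. The function $f$ is almost everywhere constant on each component of the complement of $D=\{F=0\}\cap\mathbb R^{1+q}$. It changes value across $D$ wherever $\partial_xF\ne0$.

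(b) The spectrum of $f$ lies in $\{|\eta|\le|\xi|\}$.

*Proof.* (a) For nonreal $z$ and real $y$, put

$$H(z,y)=\int f(x,y)\frac{e^{-(x-z)^2}}{x-z}\,dx .$$

For fixed $\operatorname{Im}z=v>0$, this is a convolution in $x$ with Fourier multiplier $e^{-v\xi}\beta(\xi)$. Here $\beta(\xi)=2\pi i\,\Phi(\xi/\sqrt2)$, and $\Phi$ is the normal distribution function.

Fix $\varepsilon>0$. Let $\chi$ be smooth with bounded derivatives, equal to 1 where $|\eta|\le(1+\varepsilon)|\xi|+1$ and to 0 where $|\eta|\ge(1+\varepsilon)|\xi|+2$. By (H1), $\hat f=\chi\hat f+\chi'\hat k$, where $\chi'=(1-\chi)e^{(\xi^2-|\eta|^2)/2}$ has Gaussian decay. Consider

$$(2\pi)^{-1-q}\Big[\langle\hat f,\chi\beta e^{i(z\xi+y\cdot\eta)}\rangle+\langle\hat k,\chi'\beta e^{i(z\xi+y\cdot\eta)}\rangle\Big].$$

When $\operatorname{Im}z>(1+\varepsilon)|\operatorname{Im}y|$, both test functions are Schwartz and depend holomorphically on $(z,y)$. By Fourier inversion, the expression equals $H(\cdot,y)$ for almost every real $y$. Letting $\varepsilon\to0$ extends $H$ holomorphically to $\mathcal T_+$. Conjugation extends it to $\mathcal T_-$.

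Let $M=e^H$, and fix a real $y$ as in (H2). On a strip $|\operatorname{Re}z|<R$, the function $H$ differs from $\int_{-R}^Rf(x,y)\,dx/(x-z)$ by a holomorphic function that is real on the real axis. Each interval $(x_1,x_2)$ on which $f=1$ contributes the factor $(z-x_2)/(z-x_1)$ to $M$. So $M(\cdot,y)$ is meromorphic on $\mathbb C$. It has simple zeros at the downward jumps and simple poles at the upward jumps, and no others. On the real axis, it is real with sign $1-2f$.

Apply the continuation theorem with $\Omega$ any polydisc about 0 and $\Delta$ high in the upper half-plane. It shows that $M$ extends from $\mathcal T_+$ to a meromorphic function on $\mathbb C^{1+q}$. Write $M=F_1/F_2$ with entire functions whose common zeros have codimension at least two.

The identity $F_1=e^HF_2$ also holds on $\mathcal T_-$, because it holds there for almost every real $y$. So neither $F_j$ vanishes on $\mathcal T_\pm$. The common zeros project into a countable union of complex submanifolds of $\mathbb C^q$ of dimension less than $q$, and these meet $\mathbb R^q$ in a null set. Hence $F=F_1F_2$ has the stated zeros.

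On the real complement of $D$, $M$ is continuous and nonzero, with sign $1-2f$ almost everywhere. It changes sign across a simple zero of $F$. This proves (a).

(b) Let $|e|=1$ and $\hat\psi\in C_c^\infty(\{e\cdot\eta>|\xi|\})$. It suffices to show that $\int f\,\partial_e\psi=0$. Indeed, these open sets cover $\{|\eta|>|\xi|\}$, and $e\cdot\eta$ does not vanish on them.

Write $y=y_0+\tau e$ with $y_0\perp e$. Fix $y_0$ such that (H2) and the above description of $M$ hold on this plane. Almost every $y_0$ qualifies. The restriction $\psi(z,\tau)$ is entire. By the location of its spectrum, it decreases faster than any power on $\{\operatorname{Im}\tau\ge|\operatorname{Im}z|\}$.

Let $\mathcal C_j$ be the real zero curve of $F_j$ in this plane, oriented by increasing $\tau$. Zeros satisfy $|\operatorname{Im}z|\le|\operatorname{Im}\tau|$, so $|dz/d\tau|\le1$ along $\mathcal C_j$. By (H2), its length in a ball of radius $r\geq1$ is $O(r^{q+2})$. Green's formula gives

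$$\iint f\,\partial_\tau\psi\,dx\,d\tau=\int_{\mathcal C_2}\psi\,dz-\int_{\mathcal C_1}\psi\,dz .$$

We show that each integral on the right vanishes. Let $\mathcal X$ be the normalization of the complex curve $\{F_j=0\}\subset\mathbb C^2$. The function $\tau$ is nonconstant on each component, since the curve avoids the tubes. So $\mathcal X^+=\{\operatorname{Im}\tau>0\}$ has oriented boundary $\mathcal C_j$.

On the closure of $\mathcal X^+$, the functions $z_\pm=\tau\pm z+i$ have imaginary part at least 1. Let $\phi$ be either $z_+^2z_-$ or $z_+z_-^2$. It is proper and zero-free there. For $r$ outside a countable set, $\mathcal X^+\cap\{|\phi|<r\}$ is relatively compact with piecewise smooth boundary. That boundary consists of a part $\mathcal C(r)$ of $\mathcal C_j$ and a part $\Gamma(r)$ on which $|\phi|=r$.

On $\Gamma(r)$, we have $d\log\phi=i\,d\arg\phi$ with $d\arg\phi\ge0$. Cauchy's theorem for $d\log\phi$ therefore gives

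$$\int_{\Gamma(r)}|d\log\phi|=\Big|\int_{\mathcal C(r)}d\log\phi\Big|=O(r^{q+2}).$$

Let $\tilde\psi$ be $\psi$ times any polynomial. Points of $\Gamma(r)$ have norm at least $cr^{1/3}$ for large $r$, so $\int_{\Gamma(r)}\tilde\psi\,d\log\phi\to0$. A second use of Cauchy's theorem gives $\int_{\mathcal C_j}\tilde\psi\,d\log\phi=0$.

Combining the two choices of $\phi$ gives $\int_{\mathcal C_j}\tilde\psi\,dz_\pm/z_\pm=0$. Take $\tilde\psi=z_\pm\psi$ and subtract. This yields $\int_{\mathcal C_j}\psi\,dz=0$. ∎

# C Related Work

The closest earlier construction is that of Ritov et al. (2017). They equalize Gaussian conditional laws by adding noise along the positive and negative eigenspaces of the covariance difference. Theorem 4 shows that the dimensions of those eigenspaces decide whether the noise is needed. Kolchinsky (2026) shows that the most informative common garbling of Gaussian channels can be taken to be Gaussian, which concerns the randomized problem.

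The equivalence in Proposition 1 parallels one of Generali Lince et al. (2026), whose latent variable is a function of the observed data. Fawkes & Evans (2023) prove generic rigidity for almost sure counterfactual invariance in discrete models. A contrast between measurable and regular exact rules appears classically in the Behrens–Fisher problem (Linnik et al., 1964; Linnik, 1964).

Several ideas in the proofs come from analysis:

- The orthogonal increments in Theorem 1 follow Aleksandrov's (1982) construction of inner functions.
- Lemma 2(a) rests on the known Hölder regularity of Green's functions of Cantor sets (see Białas & Volberg, 1993). That a real curve can be non-pluripolar goes back to Diederich & Fornæss (1982).
- The shrinking weights in Lemma 3 are the usual device of KAM iteration.
- The link in Lemma 4 between zero-free tubes and conical spectra is related to work on Lee–Yang polynomials (Kurasov & Sarnak, 2020; Alon & Kummer, 2025). Alon and Kummer treat periodic hypersurfaces whose spectrum is assumed to lie in a cone. Lemma 4 derives this from Gaussian decay, without periodicity.
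- Step 3 in the proof of Theorem 3 is a version of the double cone theorem of Vladimirov and Borchers (see Borchers, 1961).
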